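\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\newcommand{\X}{\mathbb{X}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ol}{\overline}
\DeclareMathOperator{\Tr}{Tr}

\title{A Short Proof of Convergence in Multiscale Stochastic Control Problems
with a Reflected Slow Variable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a discounted control problem whose slow variable is reflected in a
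compact $C^2$ domain and whose fast variable is an uncontrolled, uniformly
elliptic diffusion on a torus. The multiscale and effective dynamics are
Lipschitz, and the control and the fast variable enter through separate terms.
The slow diffusion may be controlled and degenerate. We give a short proof of
the theorem of Calixto, Costa and Valle that the multiscale value functions
converge uniformly to the effective one. A single lower bound, obtained from
It\^o's formula, yields both halves of the convergence. The proof needs no
theory of viscosity solutions and no differentiability of the invariant density
in the slow variable.
\end{abstract}

\noindent\textbf{Keywords:} Singular Perturbation, Stochastic Optimal Control,
Reflected Diffusions, Averaging, Smooth Subsolutions.

\section{Introduction}

Singular limits of stochastic control problems are usually treated in one of two
ways. Kushner \cite{Kushner} proves weak convergence of the controlled processes
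and works with relaxed controls. Alvarez and Bardi \cite{AB} pass to the limit
in the Hamilton--Jacobi--Bellman (HJB) equation, using the perturbed test
functions of Evans \cite{Evans}, the relaxed semilimits of Barles and Perthame
\cite{BP} and a comparison principle; see also \cite{BCM,BK}. For uncontrolled
reflected systems in convex domains and the associated semilinear equations, see
Chen and Wu \cite{CW}.

Calixto, Costa and Valle \cite[Theorem 4.2]{CCV} carried the second method over
to a reflected slow variable with controlled, possibly degenerate diffusion.
Their proof rests on the companion paper \cite{CCV2}, which supplies the dynamic
programming principle, the viscosity characterization of both value functions
and the comparison principle for the degenerate Neumann problem. It also uses a
parabolic cell problem and a long appendix on the differentiability of the
invariant density.

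We prove their theorem without any of these results. The main point is a lower
bound. A function that satisfies the effective dynamic programming
\emph{inequality} for constant controls can be smoothed, and It\^o's formula
then places it below the effective value function and, asymptotically, below the
multiscale ones. We use this bound three times. Applied to the effective value
function, it gives half of the theorem. Applied with a single control and with
costs of both signs, it gives convergence for constant controls. That
convergence allows us to apply it to the upper limit of the multiscale value
functions, which gives the other half. Beyond It\^o calculus, the convergence
proof quotes only the well-posedness of reflected stochastic differential
equations and the Fredholm alternative for a linear elliptic operator on the
torus. It does not need the structural hypothesis V of \cite{CCV}, convexity of
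the control set, or Lipschitz continuity of the running cost.

The ingredients have earlier sources. The description of a value function
through constant controls goes back to Nisio \cite{Nisio}, and its approximation
by smooth subsolutions to Fleming and Vermes \cite{FV}. Our smoothing combines
sup-convolution \cite{LL} with Krylov's averaging of shifted subsolutions
\cite{Krylov}. The penalty we use is a logarithmic form of the weighted distance
of Lions and Sznitman \cite{LS}; logarithmic distances are familiar from
\cite{CDL}. The corrector in Lemma~\ref{lm:averaging} is the classical one
\cite{Kushner,Evans}, and we keep one of the semilimits of \cite{BP}. Close in
spirit, in settings without reflection, are the stability theorem of Blessing,
Kupper and Nendel \cite{BKN} for convex semigroups, which also avoids viscosity
solutions, and the greatest-subsolution characterization of Park, Criens and
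Park \cite{PCP}.

Section~\S\ref{sec:multiscale} sets up the multiscale problem and proves two
lemmas on reflected diffusions. Section~\S\ref{sec:effective} defines the
effective problem, checks that the setting of \cite{CCV} is covered, and
contains the averaging and smoothing lemmas. Section~\S\ref{sec:convergence}
proves the convergence theorem. Section~\S\ref{sec:example} gives an example in
which the invariant measure depends on the slow variable.

\section{Multiscale Control Problem}
\label{sec:multiscale}

Let $\phi\in C^2_b(\R^d)$ be such that $\X=\{\phi\leqslant0\}$ is compact, with
interior $\{\phi<0\}$, and $|D\phi|=1$ on $\partial\X=\{\phi=0\}$. We write
$\partial_n\psi=\langle D\phi,D_x\psi\rangle$ on $\partial\X$. Let
$\T=\R^{d_Y}/\mathbb{Z}^{d_Y}$ and let $\U\subset\R^m$ be compact. A
\emph{control} $u$ is a $\U$-valued process, progressively measurable for the
augmented filtration of the driving Brownian motion $W$. A point $a\in\U$ also
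stands for the corresponding constant control.

For $0<\epsilon\leqslant1$, the state starts at $(x,y)\in\X\times\T$ and solves
\begin{equation}\label{eq:system}
\begin{aligned}
dX_t&=\mu_X(X_t,Y_t,u_t)\,dt+\sigma_X(X_t,Y_t,u_t)\,dW_t-D\phi(X_t)\,dl_t,\\
dY_t&=\epsilon^{-1}\mu_Y(X_t,Y_t)\,dt+\epsilon^{-1/2}\sigma_Y(X_t,Y_t)\,dW_t .
\end{aligned}
\end{equation}
Here $X_t\in\X$, and $l$ is continuous, adapted and nondecreasing, starts at
$0$, and grows only when $X_t\in\partial\X$. For a discount rate $\beta>0$, the
multiscale value function is
\[
v^\epsilon(x,y):=\inf_u\E\int_0^\infty e^{-\beta t}
\big[L(X_t,Y_t,u_t)\,dt+h(X_t)\,dl_t\big].
\]
Call a function on $\X\times\T\times\U$ \emph{separated} if it has the form
$F_1(x,y)+F_2(x,a)$ with $F_1$ and $F_2$ continuous. Our hypotheses on the data
are as follows.
\begin{itemize}
\item[A] The functions $\mu_X,\sigma_X,\mu_Y,\sigma_Y,L,h$ are continuous. The
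first four are Lipschitz in $(x,y)$, uniformly in the control.
\item[B] $\sigma_Y\sigma_Y^\top\geqslant c_0I$ for some $c_0>0$.
\item[C] $\mu_X$, $\sigma_X\sigma_X^\top$ and $L$ are separated.
\end{itemize}

\subsection{Coupling and the Dynamic Programming Inequality}

The results of this subsection will serve for both the multiscale and the
effective problem. Let $\D$ be $\X$ or $\X\times\R^{d_Y}$, with
$\phi(x,y):=\phi(x)$ in the second case, and consider the reflected equation
\begin{equation}\label{eq:general}
dZ_t=b(Z_t,u_t)\,dt+\sigma(Z_t,u_t)\,dW_t-D\phi(Z_t)\,dl_t,\qquad Z_0=z\in\D.
\end{equation}
The coefficients are bounded, continuous, and Lipschitz in $z$ uniformly in the
control, so there is a pathwise unique strong solution for every control
\cite{LS,PR}. For fixed $\epsilon$, system \eqref{eq:system} has this form once
$Y$ is lifted to $\R^{d_Y}$. For $\alpha>0$ put
\[
R^u_\alpha F(z):=\E\int_0^\infty e^{-\alpha t}F(Z_t,u_t)\,dt,\qquad
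S^u_\alpha g(z):=\E\int_0^\infty e^{-\alpha t}g(Z_t)\,dl_t,
\]
and let
$\cG\psi:=\langle b,D\psi\rangle+\frac12\Tr(\sigma\sigma^\top D^2\psi)$, a
function of $(z,a)$. Since $\partial_n\phi=1$, It\^o's formula for
$e^{-\alpha t}\phi(Z_t)$ gives
\begin{equation}\label{eq:localtime}
S^u_\alpha1\leqslant2\|\phi\|_\infty+\|\cG\phi\|_\infty/\alpha .
\end{equation}
For any $C^2$ function $\psi$ that is bounded on $\D$ together with its first
two derivatives, It\^o's formula then gives
\begin{equation}\label{eq:ito}
\psi=R^u_\alpha(\alpha\psi-\cG\psi)+S^u_\alpha(\partial_n\psi).
\end{equation}

Let $M$ bound the operator norm of $D^2\phi$, and let $K:=2M+2$. For
$0<r\leqslant1$ and a shift $|\xi|\leqslant r^2$, define the penalty
\[
\Psi_\xi(z,z'):=1+\log\Big(1+\frac{|z-z'+\xi|^2}{r^2}\Big)
+K\big(\phi(z)+\phi(z')+2\|\phi\|_\infty\big)\geqslant1 .
\]

\begin{lemma}[Coupling]\label{lm:coupling}
There is a constant $C$, independent of $r$ and $\xi$, such that the following
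hold for $z,z'\in\D$.
\begin{itemize}
\item[(a)] $\Psi_\xi(z,z')\leqslant C$ if $|z-z'|\leqslant r$. If $F$ is bounded
and uniformly continuous on $\D\times\U$ and $\eta>0$, then for $r$ small enough
$|F(z,a)-F(z',a)|\leqslant\eta\Psi_\xi(z,z')$ for all $z,z',a,\xi$.
\item[(b)] If one of the two variables lies on $\partial\D$, the derivative
$\partial_n\Psi_\xi$ in that variable is nonnegative.
\item[(c)] If $Z,Z'$ solve \eqref{eq:general} from $z,z'$ with the same $W$ and
the same control, then
\[
\alpha\,\E\int_0^\infty e^{-\alpha t}\Psi_\xi(Z_t,Z'_t)\,dt
\leqslant\Psi_\xi(z,z')+C/\alpha\qquad\forall\alpha>0 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) If $|z-z'|\leqslant r$, the logarithm is at most $\log5$. Next choose
$\delta>0$ such that $|F(z,a)-F(z',a)|\leqslant\eta$ when
$|z-z'|\leqslant\delta$. For these pairs use $\Psi_\xi\geqslant1$. On the
remaining pairs, $\Psi_\xi\to\infty$ uniformly as $r\to0$.

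(b) Put $q:=z-z'+\xi$ and $N:=r^2+|q|^2$, so that $|\xi|\leqslant N$ and
$|z-z'|^2\leqslant2N$. As a function of $q$, the logarithm has gradient $2q/N$
and Hessian at most $2I/N$. If $\phi(z)=0$, Taylor's formula gives
$0\geqslant\phi(z')\geqslant\langle D\phi(z),z'-z\rangle-MN$. Hence
$\langle D\phi(z),q\rangle\geqslant-(M+1)N$, and the normal derivative in $z$ is
at least $-2(M+1)+K=0$. For the other variable use
$\Psi_\xi(z,z')=\Psi_{-\xi}(z',z)$.

(c) Apply It\^o's formula to $\Psi_\xi(Z_t,Z'_t)$. The stochastic integrand is
bounded, and both reflection terms are nonpositive by (b). The drift at
$(z,z',a)$ is at most
\[
\frac{2|q|\,|b(z,a)-b(z',a)|+\|\sigma(z,a)-\sigma(z',a)\|_{\mathrm{HS}}^2}{N}
+2K\|\cG\phi\|_\infty\leqslant C,
\]
because $b$ and $\sigma$ are Lipschitz and $|z-z'|^2\leqslant2N$. Thus
$\E\Psi_\xi(Z_t,Z'_t)\leqslant\Psi_\xi(z,z')+Ct$. Integrate against
$\alpha e^{-\alpha t}dt$.
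\end{proof}

\begin{lemma}[Dynamic Programming Inequality]\label{lm:dpi}
Let $F$ be bounded and uniformly continuous on $\D\times\U$. Then
$v:=\inf_uR^u_\beta F$ is continuous, and
\[
v\leqslant R^a_{\beta+\lambda}(F+\lambda v)\qquad\forall a\in\U,\ \lambda>0 .
\]
\end{lemma}

\begin{proof}
Given $\eta>0$, take $r$ as in Lemma~\ref{lm:coupling}(a). By parts (a) and (c),
\[
|R^u_\beta F(z)-R^u_\beta F(z')|\leqslant C\eta(\beta^{-1}+\beta^{-2})
\qquad\text{if }|z-z'|\leqslant r .
\]
So the functions $R^u_\beta F$ are uniformly equicontinuous, and $v$ is
uniformly continuous. For $\delta>0$ we can therefore split $\D$ into countably
many Borel sets $D_i$ and choose controls $u_i$ with
$R^{u_i}_\beta F\leqslant v+\delta$ on $D_i$. Use the constant control $a$ up to
a fixed time $t$. After that, on $\{Z_t\in D_i\}$, use $u_i$ as a functional of
the Brownian motion $W_{t+\cdot}-W_t$. This Brownian motion is independent of
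the past, so conditioning at time $t$ and strong uniqueness give
\[
v(z)\leqslant\E\Big[\int_0^te^{-\beta s}F(Z_s,a)\,ds+e^{-\beta t}v(Z_t)\Big]
+\delta .
\]
Let $\delta\to0$ and integrate against $\lambda e^{-\lambda t}dt$.
\end{proof}

For system \eqref{eq:system} we write $R^{\epsilon,u}_\alpha$,
$S^{\epsilon,u}_\alpha$ and $\cG^\epsilon$. On functions of $x$ alone,
$\cG^\epsilon$ reduces to
\[
\cA\psi:=\langle\mu_X,D\psi\rangle+\tfrac12\Tr(\sigma_X\sigma_X^\top D^2\psi),
\]
which is separated by hypothesis C and does not involve $\epsilon$. In
particular, the bound \eqref{eq:localtime} is uniform in $\epsilon$.

\section{Effective Control Problem}
\label{sec:effective}

With $x$ frozen and $\epsilon=1$, the fast variable has generator
\[
\cL^x\chi:=\langle\mu_Y(x,\cdot),D_y\chi\rangle
+\tfrac12\Tr\big([\sigma_Y\sigma_Y^\top](x,\cdot)D_y^2\chi\big).
\]
It is a Feller process on a compact space, so it has an invariant probability
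measure $\rho_x$, and $\int\cL^x\chi\,d\rho_x=0$ for all $\chi\in C^2(\T)$. By
linear Schauder theory \cite[Chapter 6]{GT}, a uniformly elliptic operator on
$\T$ with Lipschitz coefficients is Fredholm of index zero from $C^{2,\gamma}$
to $C^{0,\gamma}$, for $0<\gamma<1$. The kernel of $\cL^x$ consists of the
constants, by the strong maximum principle. Its range thus has codimension one
and consists of the functions with $\rho_x$-mean zero. Hence, for every
$f\in C^\infty(\T)$, there is $\chi\in C^2(\T)$ with
\begin{equation}\label{eq:poisson}
f+\cL^x\chi=\int_\T f\,d\rho_x .
\end{equation}
This also shows that $\rho_x$ is the only probability measure that annihilates
every $\cL^x\chi$. We denote averages by
\[
\ol F(x,a):=\int_\T F(x,y,a)\,\rho_x(dy).
\]

The effective dynamics are \eqref{eq:general} in $\X$, with drift $\ol{\mu_X}$
and a dispersion $\Sigma(x,a)$. The driving Brownian motion may have any
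dimension. To define them we require the following.
\begin{itemize}
\item[D] $\Sigma$ is continuous and
$\Sigma\Sigma^\top=\ol{\sigma_X\sigma_X^\top}$. Both $\ol{\mu_X}$ and $\Sigma$
are Lipschitz in $x$, uniformly in $a$.
\end{itemize}
The effective generator is then $\psi\mapsto\ol{\cA\psi}$. Writing
$\ol R^u_\alpha$ and $\ol S^u_\alpha$ for the corresponding operators, we define
the effective value function by
\[
\ol v:=\inf_u\big(\ol R^u_\beta\ol L+\ol S^u_\beta h\big).
\]

\begin{remark}[The setting of \cite{CCV}]\label{rm:source}
Hypotheses I--IV and VI of \cite{CCV} imply A--C. Indeed, there
$\sigma_X=\sigma_{\mathrm{SF}}(x,y)+\sigma_{\mathrm{SC}}(x,a)$, and hypothesis I
makes the cross terms in $\sigma_X\sigma_X^\top$ cancel. Besides smoothness of
$\mu_Y$ and $\sigma_Y$, hypothesis VI asks that
\[
\tfrac12\sum_{i,j}\partial^2_{y_iy_j}[\sigma_Y\sigma_Y^\top]_{ij}
-\sum_i\partial_{y_i}\mu_{Y,i}\leqslant0 .
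\]
The left side has integral zero over $\T$, so it vanishes identically.
Integration by parts now gives $\int\cL^x\chi\,dy=0$. Thus under VI,
\emph{$\rho_x$ is Lebesgue measure for every $x$}, and $\ol{\mu_X}$ is Lipschitz
because $\mu_X$ is.

The effective dispersion in \cite{CCV} is
$\Sigma=\ol\sigma_{\ol X}+\sigma_{\mathrm{SC}}$, where $\ol\sigma_{\ol X}$ is a
square root of $\ol{\sigma_{\mathrm{SF}}\sigma_{\mathrm{SF}}^\top}$ whose
existence is assumed. It is taken there to be Lipschitz and to reproduce the
averaged generator. These are the conditions on $\Sigma$ in D. They belong to
the definition of the effective problem, since an arbitrary square root need not
satisfy them. Under I--VI a dispersion satisfying D always exists. Let
$T(x,a):\R^d\to L^2(\T;\R^{d_W})$ send $p$ to $\sigma_X(x,\cdot,a)^\top p$,
where $d_W$ is the dimension of $W$, and take the $d\times d$ matrix
$\Sigma=|T|:=(T^*T)^{1/2}$. It is continuous, and Lipschitz in $x$, by the
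inequality
$\||T|-|T'|\|_{\mathrm{HS}}\leqslant\sqrt2\,\|T-T'\|_{\mathrm{HS}}$ of
\cite{AY}. Our theorem holds for every choice satisfying D.
\end{remark}

Hypotheses A--D are in force from now on. The symbol $o(1)$ denotes a quantity
that tends to zero as $\epsilon\to0$, uniformly in the initial state and the
control.

\subsection{Averaging of the Fast Variable}

\begin{lemma}[Averaging]\label{lm:averaging}
If $F$ is separated, then $\ol F$ is continuous and
$R^{\epsilon,u}_\beta(F-\ol F)=o(1)$.
\end{lemma}

\begin{proof}
Write $F=F_1(x,y)+F_2(x,a)$, so that $F-\ol F=F_1-\ol{F_1}$, and fix $\eta>0$.
Given $x_0\in\X$, apply \eqref{eq:poisson} to a smooth approximation of
$F_1(x_0,\cdot)$. This gives $\chi_0\in C^2(\T)$ and a constant $c_0'$ such that
$\sup_\T|F_1(x,\cdot)+\cL^x\chi_0-c_0'|<\eta$ at $x=x_0$, and hence for $x$ near
$x_0$. Cover $\X$ by finitely many such neighborhoods and patch with a smooth
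partition of unity in $x$. Since $\cL^x$ differentiates only in $y$, we obtain a
$C^2$ function $\chi(x,y)$ and a continuous function $c(x)$ with
\[
|F_1+\cL^x\chi-c|\leqslant\eta\qquad\text{on }\X\times\T .
\]
Integration against $\rho_x$ gives $|\ol{F_1}-c|\leqslant\eta$. So $\ol{F_1}$ is
a uniform limit of continuous functions, and
$|F-\ol F+\cL^x\chi|\leqslant2\eta$.

Now apply \eqref{eq:ito} to $\epsilon\chi$. We have
$\cG^\epsilon(\epsilon\chi)=\cL^x\chi+O(\sqrt\epsilon)$, the largest error
coming from the mixed derivatives. The other terms are $O(\epsilon)$, the
boundary term by \eqref{eq:localtime}. Therefore
$R^{\epsilon,u}_\beta(\cL^x\chi)=o(1)$, and
$|R^{\epsilon,u}_\beta(F-\ol F)|\leqslant2\eta/\beta+o(1)$ with $\eta$
arbitrary.
\end{proof}

\subsection{Smoothing of Effective Subsolutions}

The next definition is meant for the case $h=0$, to which the theorem will be
reduced.

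\begin{definition}[Subsolution]
A bounded Borel function $w:\X\to\R$ is a \emph{subsolution} if
\[
w\leqslant\ol R^a_{\beta+\lambda}(\ol L+\lambda w)
\qquad\forall a\in\U,\ \lambda>0 .
\]
\end{definition}

\begin{lemma}[Smoothing]\label{lm:smoothing}
Let $C$ be the constant of Lemma~\ref{lm:coupling} for the effective dynamics.
For every subsolution $w$ and every $\eta>0$ there is $\varphi\in C^2(\R^d)$
such that
\[
\varphi\geqslant w-C\eta\ \text{ on }\X,\qquad
\partial_n\varphi\leqslant0\ \text{ on }\partial\X,\qquad
\beta\varphi-\ol{\cA\varphi}-\ol L\leqslant C\eta\ \text{ on }\X\times\U .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lm:coupling}(a), fix $r$ such that
$|\ol L(x,a)-\ol L(x',a)|\leqslant\beta\eta\Psi_\xi(x,x')$. Let $\theta$ be a
smooth probability density supported in $\{|\xi|\leqslant r^2\}$. For
$x\in\R^d$, set
\[
w_\xi(x):=\sup_{x'\in\X}\big\{w(x')-\eta\Psi_\xi(x,x')\big\},\qquad
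\varphi(x):=\int w_\xi(x)\,\theta(\xi)\,d\xi .
\]
The sum $w_\xi(x)+\eta K\phi(x)$ is a Lipschitz function of $x+\xi$ alone. So
$\varphi+\eta K\phi$ is a mollification, and $\varphi$ is $C^2$. Taking $x'=x$
gives the first inequality.

Let $x\in\partial\X$ and $s>0$. By Lemma~\ref{lm:coupling}(b) and Taylor's
formula, $\Psi_\xi(x+sD\phi(x),x')\geqslant\Psi_\xi(x,x')-C_rs^2$, with $C_r$
independent of $x'\in\X$ and $\xi$. Hence
$\varphi(x+sD\phi(x))\leqslant\varphi(x)+\eta C_rs^2$, which gives the second
inequality.

For the third, fix $a\in\U$ and $\lambda>0$, and put $\alpha:=\beta+\lambda$.
The choice of $r$ and the definition of $w_\xi$ give
\[
\ol L(x',a)+\lambda w(x')\leqslant\ol L(x,a)+\lambda w_\xi(x)
+\alpha\eta\Psi_\xi(x,x')\qquad\forall x,x'\in\X .
\]
Evaluate this along the effective trajectories from $x$ and $x'$ with control
$a$, and integrate against $e^{-\alpha t}\,dt\,d\mathbb{P}$. Since $w$ is a
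subsolution, Lemma~\ref{lm:coupling}(c) yields
\[
w(x')-\eta\Psi_\xi(x,x')\leqslant
\ol R^a_\alpha(\ol L+\lambda w_\xi)(x)+C\eta/\alpha .
\]
Take the supremum over $x'$ and then average over $\xi$ to get
$\varphi\leqslant\ol R^a_\alpha(\ol L+\lambda\varphi)+C\eta/\alpha$. Expressing
the left side by \eqref{eq:ito}, we find
\begin{equation}\label{eq:yosida}
\alpha\ol R^a_\alpha\big(\beta\varphi-\ol{\cA\varphi}-\ol L\big)
\leqslant C\eta+\|\partial_n\varphi\|_\infty\,\alpha\ol S^a_\alpha1 .
\end{equation}
Fix an interior point $x$ and let $\alpha\to\infty$. By continuity of the paths,
$\alpha\ol R^a_\alpha G(x)\to G(x,a)$ for every continuous $G$. The boundary
term disappears, because \eqref{eq:ito} for
$\zeta:=(\phi-\phi(x))^4\geqslant0$ gives
\[
4|\phi(x)|^3\,\alpha\ol S^a_\alpha1(x)
\leqslant\alpha\ol R^a_\alpha(\ol{\cA\zeta})(x)
\longrightarrow\ol{\cA\zeta}(x,a)=0 .
\]
So \eqref{eq:yosida} gives the third inequality in the interior of $\X$. The
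interior is dense, since $D\phi\neq0$ on $\partial\X$, and the inequality
extends to $\X$ by continuity.
\end{proof}

\section{Convergence of the Optimal Value Functions}
\label{sec:convergence}

The averaging and smoothing lemmas combine into the lower bound announced in the
introduction.

\begin{lemma}[Subsolutions are Lower Bounds]\label{lm:lower}
Let $h=0$. Every subsolution $w$ satisfies $w\leqslant\ol v$ and
$w\leqslant v^\epsilon+o(1)$.
\end{lemma}

\begin{proof}
Take $\varphi$ from Lemma~\ref{lm:smoothing}. The function
$F:=\beta\varphi-\cA\varphi-L$ is separated, and $\ol F\leqslant C\eta$. Since
$\partial_n\varphi\leqslant0$, formula \eqref{eq:ito} and
Lemma~\ref{lm:averaging} give, for every control,
\begin{align*}
w-C\eta\leqslant\varphi&\leqslant\ol R^u_\beta(\ol L+\ol F)
\leqslant\ol R^u_\beta\ol L+C\eta/\beta,\\
w-C\eta\leqslant\varphi&\leqslant R^{\epsilon,u}_\beta(L+F)
\leqslant R^{\epsilon,u}_\beta L+C\eta/\beta+o(1).
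\end{align*}
Take the infimum over $u$, let $\epsilon\to0$, and then let $\eta\to0$.
\end{proof}

\begin{theorem}[Uniform Convergence]\label{tm:main}
Under hypotheses A--D,
\[
\lim_{\epsilon\to0}\ \sup_{(x,y)\in\X\times\T}|v^\epsilon(x,y)-\ol v(x)|=0 .
\]
\end{theorem}

By Remark~\ref{rm:source}, this contains \cite[Theorem 4.2]{CCV}. We first
remove the boundary cost. Each of the remaining three steps is an application of
Lemma~\ref{lm:lower}.

\begin{proof}
\emph{Step 1 (Reduction to $h=0$).}
Given $\eta>0$, choose a polynomial $p$ with $|h-p|\leqslant\eta$ on
$\partial\X$. The function $\psi:=p\phi$ satisfies $\partial_n\psi=p$, and
$L':=L+\cA\psi-\beta\psi$ is separated. By \eqref{eq:ito},
\[
R^{\epsilon,u}_\beta L+S^{\epsilon,u}_\beta h
=\psi+R^{\epsilon,u}_\beta L'+S^{\epsilon,u}_\beta(h-p),\qquad
\ol R^u_\beta\ol L+\ol S^u_\beta h
=\psi+\ol R^u_\beta\ol{L'}+\ol S^u_\beta(h-p).
\]
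By \eqref{eq:localtime}, the last term in each identity is $O(\eta)$, uniformly
in $\epsilon$, $u$ and the initial state. Replacing $(L,h)$ by $(L',0)$ thus
changes $v^\epsilon-\ol v$ by $O(\eta)$ and preserves A--D. We may therefore
assume $h=0$.

\medskip
\emph{Step 2 (Lower bound).}
By Lemma~\ref{lm:dpi}, $\ol v$ is a continuous subsolution. Lemma~\ref{lm:lower}
gives
\begin{equation}\label{eq:lower}
\ol v\leqslant v^\epsilon+o(1).
\end{equation}

\medskip
\emph{Step 3 (Constant controls).}
We have proved \eqref{eq:lower} for all data satisfying A--D with $h=0$. Fix
$a\in\U$, $\alpha>0$ and a separated $F$. Apply \eqref{eq:lower} with control
set $\{a\}$ and discount rate $\alpha$, first with running cost $F$ and then
with $-F$. There is only one control, so both values are linear in the cost, and
the two inequalities give
\begin{equation}\label{eq:constant}
R^{\epsilon,a}_\alpha F=\ol R^a_\alpha\ol F+o(1).
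\end{equation}
The limit $\ol R^a_\alpha\ol F$ is continuous, by Lemma~\ref{lm:dpi} for the
same data.

\medskip
\emph{Step 4 (Upper bound).}
Since $|v^\epsilon|\leqslant\|L\|_\infty/\beta$, the function
\[
v^*(x):=\limsup_{\epsilon\to0,\ x'\to x}\ \sup_{y\in\T}v^\epsilon(x',y)
\]
is bounded and upper semicontinuous. As $\X$ is compact, for every
$g\in C(\X)$,
\begin{equation}\label{eq:equiv}
v^*\leqslant g\quad\Longleftrightarrow\quad v^\epsilon\leqslant g+o(1).
\end{equation}
Let $g\geqslant v^*$ be continuous, and fix $a\in\U$ and $\lambda>0$. Apply
Lemma~\ref{lm:dpi} for each fixed $\epsilon$, then \eqref{eq:equiv}, then
\eqref{eq:constant}:
\[
v^\epsilon\leqslant R^{\epsilon,a}_{\beta+\lambda}(L+\lambda v^\epsilon)
\leqslant R^{\epsilon,a}_{\beta+\lambda}(L+\lambda g)+o(1)
=\ol R^a_{\beta+\lambda}(\ol L+\lambda g)+o(1).
\]
By \eqref{eq:equiv} again,
$v^*\leqslant\ol R^a_{\beta+\lambda}(\ol L+\lambda g)$. Being bounded and upper
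semicontinuous, $v^*$ is the limit of a decreasing sequence of such functions
$g$. Monotone convergence shows that $v^*$ is a subsolution, so
$v^*\leqslant\ol v$ by Lemma~\ref{lm:lower}. Finally, \eqref{eq:equiv} with
$g=\ol v$ gives $v^\epsilon\leqslant\ol v+o(1)$. Together with
\eqref{eq:lower}, this proves the theorem.
\end{proof}

\section{Example}
\label{sec:example}

Hypothesis VI of \cite{CCV} forces $\rho_x$ to be Lebesgue measure, whereas
Theorem~\ref{tm:main} allows it to vary with $x$. Take $\X=[-1,1]$, with
$\phi(x)=(x^2-1)/2$ near $\X$, the control set $\U=\{0,1\}$, any separated $L$
and any $h$. Consider
\begin{align*}
dX_t&=\big(\cos(2\pi Y_t)-u_t\big)\,dt+X_t\sin(2\pi Y_t)\,dW^1_t
+u_tX_t\,dW^2_t-D\phi(X_t)\,dl_t,\\
dY_t&=2\pi\epsilon^{-1}X_t\sin(2\pi Y_t)\,dt+\sqrt{2/\epsilon}\,dW^1_t .
\end{align*}
The slow diffusion is controlled and vanishes at $x=0$. The density of $\rho_x$
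is proportional to $e^{-x\cos(2\pi y)}$, so the functions
\[
\kappa_1(x):=\int_\T\cos(2\pi y)\,\rho_x(dy),\qquad
\kappa_2(x):=\int_\T\sin^2(2\pi y)\,\rho_x(dy)>0
\]
are smooth. Hypotheses A--D hold with $\ol{\mu_X}(x,a)=\kappa_1(x)-a$ and
$\Sigma(x,a)=\big(x\sqrt{\kappa_2(x)},\,ax\big)$. Hence $v^\epsilon\to\ol v$
uniformly.

\end{document}
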